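\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The price of ranks: sharp worst-case sample sizes\\ for testing with unknown marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case cost of replacing a sample by its ranks. Suppose that a testing problem about copula densities in a fixed dimension can be solved with $n$ observations when the marginals are known. Suppose also that shifts of length $1/k$ move each density by at most a small multiple of $n^{-1/2}$ in Hellinger distance. In the worst case, the best rank test then needs a sample of order $n+k^2$ for a general null hypothesis, and of order $n+k\sqrt n$ for the hypothesis of independence. Both upper bounds allow arbitrary composite alternatives. For the balanced two-sample problem with a simple alternative, the worst-case order is $n+\min\{k^{6/7}n^{4/7},n\sqrt k\}+k^{4/5}n^{2/5}$. Hence, among densities with Fisher information at most $I\ge1$, ranking multiplies the sample size in these three problems by worst-case factors of order $I$, $I^{1/2}$ and $I^{3/7}$. The bound for independence is attained by a data-driven test, which selects the unobserved positions of some order statistics by penalization.
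\end{abstract}

\section{Introduction}

A statistician who does not know the marginal distributions of the data usually passes to ranks, and it is a basic question what this step costs. Two kinds of answers are available. Answers of the first kind are local: one fixes a direction and lets the alternative approach the null hypothesis along it. In the independence and two-sample problems, a suitable linear rank test is then asymptotically as powerful as the Neyman--Pearson test that knows the marginals (see \cite{CS}, \cite{HS}). Related efficiency results are known for transformation models \cite{BR} and for Gaussian copulas (\cite{HNW}, \cite{SAW}). These statements are not uniform in the direction, and they do not say how many observations a given alternative requires.

Answers of the second kind are minimax: one asks for a test that works against all alternatives at a given distance from the null hypothesis. See \cite{IS} for the general theory and \cite{BKS} for independence. The work closest to ours is \cite{DKN}. There the two-sample problem is solved for a distance defined through $k$ unknown intervals, by a test that uses only the order of the observations, and the sample size grows like $k^{4/5}$. In results of this kind, the cost of not knowing the marginals is mixed with the cost of not knowing the alternative.

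To separate the two costs, one has to compare the best rank test with the best test that knows the marginals, in the same problem. The likelihood ratio of the ranks has been available since \cite{Hoe}, but it is an integral over all the order statistics. We are not aware of earlier sharp bounds for this comparison that are uniform over alternatives.

Our starting point is the paper of Langovoy \cite{Lan} on data-driven tests from indirect observations. It places the rank test of independence from \cite{KL} in the same framework as deconvolution, treating the ranks as third-party variables that keep a part of the information in the sample. The results of \cite{Lan} concern consistency against fixed alternatives. Here we find how large that part is, and we show that a penalized selection rule can recover it.

\subsection{Main contributions}

We describe a testing problem by two numbers. The first, $n$, is a sample size that suffices when the marginals are known. The second, $k$, is a resolution: a shift of length $1/k$ moves each density of the problem by at most a small multiple of $n^{-1/2}$ in Hellinger distance. Theorem \ref{ThMain} and Corollary \ref{CorFisher} give the following worst-case orders, with matching upper and lower bounds. The dimension is fixed, and the last column refers to densities with Fisher information at most $I\ge1$.

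\begin{center}
\small
\begin{tabular}{llll}
\hline
null hypothesis & alternative & sample size for ranks & loss factor\\
\hline
any set of copulas & any set & $n+k^2$ & $I$\\
independence & any set & $n+k\sqrt n$ & $I^{1/2}$\\
two equal laws & simple & $n+\min\{k^{6/7}n^{4/7},n\sqrt k\}+k^{4/5}n^{2/5}$ & $I^{3/7}$\\
\hline
\end{tabular}
\end{center}

The central result is the second line. Its upper bound is a conversion that applies to an arbitrary test: every test of independence designed for known marginals yields a data-driven rank test. Its lower bound holds for every sufficiently small perturbation of independence that has two vanishing moments, in each variable, on the cells of a grid. The lower bounds apply not only to rank tests, but to all tests that work for all continuous marginals.

The results also locate the end of the classical picture. If the square roots of the densities have $L^2$-smoothness $s=1$, then ranks cost a bounded factor. For every $s<1$ they can cost a power of $n$, and Corollary \ref{CorBesov} gives the exact power in each of the three problems.

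\subsection{Paper outline}

Section \ref{SecSetup} defines the two sample sizes and introduces three running examples. Section \ref{SecSel} constructs the data-driven rank test, and Section \ref{SecUpper} describes the behavior of our tests under both hypotheses. Section \ref{SecLower} exhibits alternatives that ranks cannot detect. The main theorem is assembled in Section \ref{SecMain}. All proofs are in the Appendix.

\section{Testing from ranks}\label{SecSetup}

\subsection{Basic definitions: sample sizes and resolution}

Let $X_1,X_2,\ldots$ be i.i.d.\ in $\R^d$, with continuous marginal distribution functions $F_1,\ldots,F_d$. Put $U_i=(F_1(X_{i1}),\ldots,F_d(X_{id}))$, and assume that $U_i$ has a density $c$ on $[0,1]^d$, the copula density. A \emph{problem} is a pair of sets of copula densities, a null hypothesis and an alternative. Tests may be randomized.

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $d$, unless we say otherwise.

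\begin{definition}\textbf{(Sample sizes).}
The \emph{oracle sample size} $n_*$ is the least $n$ for which some test based on $U_1,\ldots,U_n$ has both error probabilities at most $1/4$, uniformly over the two hypotheses. The \emph{rank sample size} $N_*$ is defined in the same way for tests based on the coordinatewise ranks.
\end{definition}

Clearly $N_*\ge n_*$. By majority voting, replacing $1/4$ with a smaller constant changes both sizes by a bounded factor. Write $H^2(c,c')=\int(\sqrt c-\sqrt{c'})^2$. We shall use that $H$ dominates the total variation distance, that $H^2$ is subadditive over products, and that $n_*\asymp H^{-2}$ for two simple hypotheses.

The restriction to ranks is forced by ignorance of the marginals. The following fact is a version of the Ramsey argument of \cite{DKN}.

\begin{proposition}\label{PropRamsey}
If a test based on $X_1,\ldots,X_N$ has both errors at most $1/4$ for all continuous marginals, then $N\ge N_*$.
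\end{proposition}

We measure the roughness of $c$ by
\[
\omega(c,t)^2=\sup_{|h|_\infty\le t}\int\Bigl(\sqrt{c(u+h)}-\sqrt{c(u)}\Bigr)^2du ,
\]
where the integral is over those $u$ for which $u$ and $u+h$ both lie in the cube. For every density, $\omega(c,t)\to0$ as $t\to0$. If the Fisher information $I(c)=4\int|\nabla\sqrt c|^2$ is finite, then
\begin{equation}\label{EqFisher}
\omega(c,t)^2\le d\,t^2I(c)/4 .
\end{equation}

\begin{definition}\label{DefOrder}\textbf{(Order of a problem).}
Fix $\delta>0$, and let $n,k$ be positive integers. A problem is \emph{of order $(n,k)$} if $n_*\le n$ and $\omega(c,1/k)^2\le\delta/n$ for every $c$ in either hypothesis.
\end{definition}

Every problem with two distinct simple hypotheses is of order $(n_*,k)$ for some $k$.

\subsection{Examples of testing problems}

\noindent{\bf Example 1. Goodness of fit for copulas.} Here $d\ge2$, and both hypotheses are arbitrary sets of copula densities.
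\medskip

\noindent{\bf Example 2. Independence.} Here $d\ge2$, the null hypothesis is $c\equiv1$, and the alternative is an arbitrary set of copula densities.
\medskip

\noindent{\bf Example 3. Two samples.} Each observation has a fair label $Y_i=\pm1$, and given the label, $X_i\in\R$ has a continuous distribution function $F_\pm$. Put $U_i=(F_+(X_i)+F_-(X_i))/2$ and $g(u)=E[Y_i\,|\,U_i=u]$. Then $\int g=0$, and $(U_i,Y_i)$ has density $c(u,y)=1+yg(u)$ with respect to the uniform law on $[0,1]\times\{\pm1\}$. The null hypothesis is $g=0$, and the alternative is a single function $g$.

Everything above applies with $d=1$ and with the pooled distribution as the marginal. The labels are always observed, and shifts and derivatives act on $u$ only.

\section{Data-driven rank tests and model selection}\label{SecSel}

\subsection{Rulers and sketches: definitions}

Ranks do not depend on the marginals, so from now on we take the marginals to be uniform. We set aside a part of the sample and measure the remaining observations against it.

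\begin{definition}\textbf{(Ruler and sketch).}
A \emph{ruler} of size $M$ is a sample $W_1,\ldots,W_M$ of independent uniform variables. Write $r(u)$ for the number of ruler points below $u$. A \emph{sketch of accuracy $1/k$} is a countably valued function $Z$ of the ruler, together with a function $\hat u(r,z)\in[0,1]$, such that
\[
E\bigl(\hat u(r(u),Z)-u\bigr)^2\le k^{-2}\qquad\text{for every }u\in[0,1].
\]
\end{definition}

The constant sketch, with $\hat u=r/M$, has accuracy $1/k$ when $M=k^2$. A shorter ruler suffices if some of its order statistics are roughly known. Let $M=m\ell$ with positive integers $m$ and $\ell$, let $W_{(0)}=0$, and put
\begin{equation}\label{EqSketch}
Z_b=\Bigl\lfloor\sqrt{Mm}\,\Bigl(W_{(b\ell)}-\frac bm\Bigr)\Bigr\rfloor\quad(0\le b\le m),\qquad
\hat u(r,z)=\frac rM+\frac{z_{\lfloor r/\ell\rfloor}}{\sqrt{Mm}} ,
\end{equation}
where $\hat u$ is clipped to $[0,1]$. Note that $Z_0=0$.

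\begin{lemma}\label{LemSketch}
The sketch (\ref{EqSketch}) has accuracy $1/k$ whenever $m^2\ell\ge11k^2$. Moreover, $E|Z_b-Z_{b-1}|\le3$ for $1\le b\le m$.
\end{lemma}

\subsection{Restoring the observations}

Take $d$ independent rulers, the $j$-th made of the $j$-th coordinates of $M$ observations used for nothing else. Let $Z^1,\ldots,Z^d$ be their sketches. A \emph{batch} consists of $n$ further observations, viewed as an $n\times d$ array. Let $R^j$ be the vector of ranks of its $j$-th column within the union of that column and the $j$-th ruler.

Denote by $\Lambda(\cdot\,|\,R^j,Z^j)$ the conditional law of the column given $R^j$ and $Z^j$, defined arbitrarily on events of probability zero. It does not depend on $c$, because each column is i.i.d.\ uniform. The \emph{restored batch} is obtained by drawing its columns independently from these laws. The idea of attaching fresh order statistics to observed ranks goes back to \cite{BD}.

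\begin{proposition}\label{PropRestore}
If the sketches have accuracy $1/k$, then the law of the restored batch is within total variation distance $C\sqrt n\,\omega(c,1/k)$ of the law of an i.i.d.\ sample from $c$.
\end{proposition}

\noindent{\bf Example 1 (continued).} The constant sketch is known. So the ranks of $n+dk^2$ observations simulate $n$ observations from the unknown copula, with error $C\sqrt n\,\omega(c,1/k)$. $\Box$

\subsection{The selection rule}

The sketch (\ref{EqSketch}) is not a function of the ranks. We regard each of its possible values as a model and let the data choose among them.

\begin{definition}\label{DefTest}\textbf{(Data-driven rank test of independence).}
Let $\phi$ be any test based on $U_1,\ldots,U_n$, and let $m\ge1$. Use rulers of size $M=mn$ with the sketch (\ref{EqSketch}). For $z=(z^1,\ldots,z^d)\in(\Z^m)^d$, with the convention $z^j_0=0$, put
\[
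\phi_z(R)=\int\phi\ d\Bigl(\bigotimes_{j}\Lambda(\cdot\,|\,R^j,z^j)\Bigr),\qquad
\pi(z)=2\sum_{j=1}^d\sum_{b=1}^m|z^j_b-z^j_{b-1}| .
\]
Take $B=300dm$ batches and $B$ \emph{control batches}, all measured against the same rulers. The $d$ columns of a control batch come from $d$ disjoint groups of fresh observations. Let $l_i(z)$ be the value of $\phi_z$ on the $i$-th batch minus its value on the $i$-th control batch, and set
\[
T_z=\Bigl\{\frac1{\sqrt B}\sum_{i=1}^Bl_i(z)\Bigr\}^2 .
\]
Let $S$ maximize $T_z-\pi(z)$. The test rejects when $T_S-\pi(S)\ge2dm+5$.
\end{definition}

The maximum exists because $T_z\le B$. The statistic and the selection rule have the form used in \cite{Lan}, with two differences. The models are not nested, and the penalty is a code length, as in \cite{BM}. The penalty also enters the rejection region, as in \cite{BHL}.

\section{Behavior of the tests under both hypotheses}\label{SecUpper}

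\subsection{The test of independence}

\begin{theorem}\label{ThTest}
There is $\delta_1=\delta_1(d)>0$ with the following property. Let $\phi$ have size at most $0.01$ under independence. The test of Definition \ref{DefTest} uses the ranks of at most $Cmn$ observations and has size at most $1/4$. It has power at least $3/4$ at every $c$ such that
\begin{enumerate}
\item $\phi$ has power at least $0.99$ at $c$, and
\item $\omega(c,1/k)^2\le\delta_1/n$ for some positive integer $k\le m\sqrt n/4$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the form of $\phi$. The test does not depend on $k$, so one takes $m$ as large as the sample permits.

\subsection{Quadratic tests for two samples}

\noindent{\bf Example 3 (continued).} Here one can do better than to select a sketch. Each coordinate $Z_b$ has about $\sqrt m$ likely values. Therefore the mean of the label vector is close to a known linear space of dimension about $m^{3/2}$, and a quadratic statistic of Neyman's type on this space gives the first bound below. The second bound comes from a statistic that interpolates between a kernel test and the runs test of \cite{WW}; adjacent labels are also used in \cite{DKN}. $\Box$

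\begin{proposition}\label{PropTwo}
If $\delta$ is smaller than an absolute constant, then every two-sample problem of order $(n,k)$ satisfies

{\rm(a)} $N_*\le C(n+k^{6/7}n^{4/7})$, provided that $k\le n^{6/5}$;

{\rm(b)} $N_*\le C(n\sqrt k+k^{4/5}n^{2/5})$.
\end{proposition}

\section{Alternatives that ranks cannot detect}\label{SecLower}

Throughout this section $q\ge2$ is an integer, $0<\eps\le\eps_0$, and $\eps_0$ is a small absolute constant. In Examples 1 and 2 we take $d=2$. Adding independent uniform coordinates changes neither $n_*$ nor $N_*$.

\begin{proposition}\label{PropGeneral}
Let $h(w)=w+\sin(2\pi w)/(2\pi q)$, and put
\[
c_0(u,v)=1+\eps\cos2\pi q(u-v),\qquad c_1(u,v)=c_0(h^{-1}(u),v).
\]
These are copula densities with $\|c_0-c_1\|_2\ge\kappa\eps$. For testing $c_0$ against $c_1$ one has $N_*\ge q^2/4$.
\end{proposition}

For independence the lower bound covers a whole class of alternatives.

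\begin{theorem}\label{ThLowerInd}
Let $c=1+g$ with $|g|\le\eps$. Suppose that, for every fixed value of one variable, $g$ is orthogonal in the other variable to all affine functions on each interval $[a/q,(a+1)/q]$, $0\le a<q$. Then, for testing independence against $c$, one has $N_*\ge\kappa q/\eps$.
\end{theorem}

\noindent{\bf Example 2 (continued).} Fix a Lipschitz function $\psi\not\equiv0$ on $\R$ that vanishes outside $[0,1]$ and satisfies $|\psi|\le1$ and $\int\psi=\int x\psi(x)\,dx=0$. For signs $\xi_{ab}=\pm1$ let
\begin{equation}\label{EqBumps}
c(u,v)=1+\eps\sum_{a,b=0}^{q-1}\xi_{ab}\,\psi(qu-a)\,\psi(qv-b).
\end{equation}
Then $n_*\asymp\eps^{-2}$ and $\omega(c,t)\le C\eps qt$. Theorems \ref{ThTest} and \ref{ThLowerInd} give $N_*\asymp\eps^{-2}+q/\eps$ for \emph{every} choice of the signs, with constants depending only on $\psi$. $\Box$
\medskip

For two samples, put
\[
\Phi_3(n,k)=n+\min\{k^{6/7}n^{4/7},\,n\sqrt k\}+k^{4/5}n^{2/5}.
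\]
Its order is $n$ for $k\le n^{1/2}$, then $k^{6/7}n^{4/7}$ up to $k=n^{6/5}$, then $n\sqrt k$ up to $k=n^2$, and $k^{4/5}n^{2/5}$ beyond.

\begin{theorem}\label{ThLowerTwo}
There is a trigonometric polynomial $g$ of degree at most $q$, with $\int g=0$, $\|g\|_2=\eps$ and $|g|\le1/2$, for which $N_*\ge\kappa\,\Phi_3(\eps^{-2},q)$.
\end{theorem}

\section{Sample size theorem}\label{SecMain}

Put $\Phi_1(n,k)=n+k^2$ and $\Phi_2(n,k)=n+k\sqrt n$.

\begin{theorem}\label{ThMain}\textbf{(The price of ranks.)}
There is $\delta_0=\delta_0(d)>0$ such that the following holds for each $\delta\in(0,\delta_0]$ in Definition \ref{DefOrder} and each $j\in\{1,2,3\}$.
\begin{enumerate}
\item Every problem of order $(n,k)$ from Example $j$ has $N_*\le C\,\Phi_j(n,k)$.
\item For all $n,k\ge n_0$, some problem of order $(n,k)$ from Example $j$, with two simple hypotheses, has $N_*\ge\kappa\,\Phi_j(n,k)$.
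\end{enumerate}
The constants $C$, $\kappa$ and $n_0$ depend only on $d$ and $\delta$.
\end{theorem}

\begin{corollary}\label{CorFisher}
Let $I\ge1$, and consider the problems with $n_*<\infty$ in which every density has $I(c)\le I$. The supremum of $N_*/n_*$ is of order $I$ in Example 1, of order $I^{1/2}$ in Example 2, and of order $I^{3/7}$ in Example 3.
\end{corollary}

\begin{corollary}\label{CorBesov}
Fix $s\in(0,1]$ and $A>0$. Consider the problems with $n_*\le n$ in which every density has $\omega(c,t)\le At^s$ for all $t>0$. As $n\to\infty$, the supremum of $N_*$ is of order $n^\gamma$. Here $\gamma=1/s$ in Example 1, $\gamma=(1+s)/(2s)$ in Example 2, and in Example 3
\[
\gamma=\begin{cases}(3+4s)/(7s),&5/12\le s\le1,\\ 1+1/(4s),&1/4\le s\le5/12,\\ (2+2s)/(5s),&0<s\le1/4.\end{cases}
\]
\end{corollary}

\begin{remark}
The exponents have a short informal explanation. The ranks of $N$ observations locate them up to a Brownian bridge of size $N^{-1/2}$, and about $m=k^2/N$ bits describe this bridge to accuracy $1/k$. The available log-likelihood ratio is about $N/n$.

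Under a general null hypothesis a wrong bridge can imitate the alternative, so one needs $m\lesssim1$. Under independence it cannot, so one may search for the bridge and needs only $N/n\gtrsim m$. For two samples one pays the square root of the dimension $m^{3/2}$ and needs $N/n\gtrsim m^{3/4}$.
\end{remark}

\begin{remark}
The test of Definition \ref{DefTest} is meant to show what is possible. We claim neither a fast algorithm nor good constants for it. We also do not claim the bound $\Phi_3$ for composite two-sample alternatives.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{PropRamsey}]
Let $\phi$ be the test. Split any set $A$ of $dN$ positive integers into $d$ consecutive groups of size $N$. For a configuration $\rho$ of ranks (and labels), define $\bar\phi(A,\rho)$ as the mean of $\phi$ when all coordinates are independent and the value of rank $i$ in column $j$ is uniform on $[a,a+1]$, where $a$ is the $i$-th element of the $j$-th group.

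There are finitely many $\rho$. By Ramsey's theorem, for each $\eta>0$ there are an infinite set $\mathcal A$ and a rank test $\phi_\eta$ with $|\bar\phi(A,\rho)-\phi_\eta(\rho)|\le\eta$ for all $A\subset\mathcal A$ and all $\rho$.

Split the first $dL$ elements of $\mathcal A$ into $d$ consecutive groups. Let the $j$-th marginal be uniform on the union of the intervals $[a,a+1]$ over the $j$-th group. Fix $c$ and let $L\to\infty$. Replacing $c$ by its histogram of mesh $1/L$ changes the law of the sample by $o(1)$ in total variation. After this replacement, the positions inside the intervals are independent and uniform, and with probability tending to one no interval is used twice. Thus $|E_c\phi-E_c\phi_\eta|\le\eta+o(1)$.

So $\phi_\eta$ has both errors at most $1/4+\eta$. A limit point of $\phi_\eta$ as $\eta\to0$ is the required rank test.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemSketch}]
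The error vanishes at $u=0$, so fix $u>0$. Write $r=r(u)=b\ell+j$ with $0\le j<\ell$. Before clipping, $u-\hat u$ differs from $e=u-W_{(b\ell)}-j/M$ by at most $(Mm)^{-1/2}$. Given $r$, the variable $u-W_{(b\ell)}$ is a sum of $j+1$ of the $r+1$ uniform spacings of $[0,u]$. Hence
\[
\Var(e\,|\,r)\le\frac{u^2\ell}{(r+1)(r+2)},\qquad E(e\,|\,r)=\frac{j+1}{M(r+1)}(Mu-r-1)+\frac1M .
\]
Since $r$ is binomial, $E\frac1{r+1}\le\frac1{Mu}$ and $E\frac1{(r+1)(r+2)}\le\frac1{(Mu)^2}$. The first bound gives $E\frac{(Mu-r-1)^2}{r+1}\le1$. Using $(j+1)^2\le\ell(r+1)$, we obtain
\[
Ee^2\le(\ell+2\ell+2)/M^2\le5/(Mm).
\]
The first claim follows because $(\sqrt5+1)^2\le11$.

The increment $W_{(b\ell)}-W_{(b\ell-\ell)}$ has the beta law with parameters $\ell$ and $M+1-\ell$. Its mean square distance from $\ell/M$ is at most $2\ell/M^2$. So $E|Z_b-Z_{b-1}|\le1+\sqrt2$.
\end{proof}

For the next proof we need to evaluate a rough function at an inexact position.

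\begin{lemma}\label{LemShift}
Let $f$ be a square integrable function on $[0,1]$ with values in a separable Hilbert space, and suppose that $\int_0^{1-h}\|f(u+h)-f(u)\|^2du\le w^2$ for $0\le h\le1/k$. Let $\bar f$ be the function of its means on $k$ equal cells. Then $\int\|f-\bar f\|^2\le w^2$. If $U$ is uniform and $\hat U\in[0,1]$ satisfies $E[(\hat U-U)^2|U]\le k^{-2}$, then $E\|f(U)-\bar f(\hat U)\|^2\le Cw^2$.
\end{lemma}

\begin{proof}
On a cell $J$ we have $\int_J\|f-\bar f\|^2=\frac k2\iint_{J^2}\|f(u)-f(v)\|^2$. Summing over the cells gives the first claim.

Let $f_1,\ldots,f_k$ be the cell means. By Jensen's inequality, $\sum_a\|f_{a+1}-f_a\|^2\le kw^2$. Put $f_a^*=\max_{b\ne a}\|f_b-f_a\|/|b-a|$. The discrete Hardy--Littlewood maximal inequality gives $\sum_a(f_a^*)^2\le Ckw^2$. When $U$ lies in cell $a$,
\[
\|\bar f(U)-\bar f(\hat U)\|\le f_a^*\,(1+k|\hat U-U|).
\]
Conditioning on $U$, we get $E\|\bar f(U)-\bar f(\hat U)\|^2\le4k^{-1}\sum_a(f_a^*)^2\le Cw^2$.
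\end{proof}

\begin{proof}[Proof of Proposition \ref{PropRestore}]
Let $P$ be the law of the batch. With the ruler integrated out, restoring column $j$ is a Markov kernel $\mathcal T_j$ that acts on this column only. The rulers are independent, so the restored batch has law $\mathcal T_1\cdots\mathcal T_dP$. Markov kernels contract total variation, and therefore
\[
\|\mathcal T_1\cdots\mathcal T_dP-P\|_{TV}\le\sum_j\|\mathcal T_jP-P\|_{TV}.
\]

Take $j=1$. Write the observations as $(u_i,v_i)$ with $v_i\in[0,1]^{d-1}$, and let $\tilde u$ be the restored first column. The vectors $u$ and $\tilde u$ have the same conditional law given $(R^1,Z^1)$. In particular, $\tilde u$ is i.i.d.\ uniform.

Given $(u,\tilde u)$, the $v_i$ are independent with densities $c(u_i,\cdot)$. If their densities were $c(\tilde u_i,\cdot)$ instead, then $(\tilde u,v)$ would have law $P$. With $f(u)=\sqrt{c(u,\cdot)}\in L^2$, it follows that
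\[
\|\mathcal T_1P-P\|_{TV}^2\le\sum_{i=1}^nE\|f(u_i)-f(\tilde u_i)\|^2 .
\]
The estimate $\hat u_i=\hat u(r(u_i),Z^1)$ is a function of $(R^1,Z^1)$. So $(u_i,\hat u_i)$ and $(\tilde u_i,\hat u_i)$ have the same law, and each summand is at most $4E\|f(u_i)-\bar f(\hat u_i)\|^2$. By Lemma \ref{LemShift} this is at most $C\omega(c,1/k)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThTest}]
The test uses $dmn+B(d+1)n$ observations. A control batch is i.i.d.\ uniform on the cube, whatever $c$ is.

Under independence, batches and control batches have the same law. Given the rulers, the $l_i(z)$ are then independent, centered and bounded by one. Hoeffding's inequality gives $P(T_z\ge x)\le2e^{-x/2}$. Also
\[
\sum_ze^{-\pi(z)/2}=\Bigl(\frac{e+1}{e-1}\Bigr)^{dm}\le e^{dm}.
\]
By the union bound the size is at most $2e^{-5/2}<1/4$.

Now let $c$ be as in the theorem, and let $Z=(Z^1,\ldots,Z^d)$ be the true sketches. They have accuracy $1/k$ by Lemma \ref{LemSketch}. Choose $\delta_1$ so that the bound of Proposition \ref{PropRestore} is at most $0.01$. Then $\phi_Z$ has mean at least $0.98$ on a batch. The same proposition with $c\equiv1$ shows that its mean on a control batch is at most $0.01$.

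The variables $1-l_i(Z)$ are thus nonnegative with mean at most $0.03$. By Markov's inequality, $T_Z\ge B/4$ with probability at least $0.94$. Since $E\pi(Z)\le6dm$, we have $\pi(Z)\le60dm$ with probability at least $0.9$. On both events
\[
T_S-\pi(S)\ge T_Z-\pi(Z)\ge15dm\ge2dm+5 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropTwo}]
Put $\eps=\|g\|_2$. Since $H^2\le\eps^2$ and $n_*\le n$, we have $\eps^2\ge1/(4n)$. For $x,y\in[0,2]$ one has $(x-y)^2\le8(\sqrt x-\sqrt y)^2$. So Lemma \ref{LemShift} applies to $g$ with $w^2=32\delta\eps^2$.

\emph{(a)} Use the sketch (\ref{EqSketch}) with $m=\lceil(k^2/n)^{4/7}\rceil$ and $\ell=\lceil11k^2/m^2\rceil$. As $k\le n^{6/5}$, both $M=m\ell$ and $nm^{3/4}$ are at most $C(n+k^{6/7}n^{4/7})$. Take $\nu=\lceil C_1(M+nm^{3/4})\rceil$ further observations, with $C_1$ large, and put $r_i=r(U_i)$.

Let $V\subset\R^\nu$ be spanned by the vectors
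\[
\Bigl(1\{\lfloor r_i/\ell\rfloor=b\}\ \bar g\bigl(r_i/M+z/\sqrt{Mm}\bigr)\Bigr)_{i\le\nu},\qquad0\le b\le m,\quad z\in\Z,\quad|z|\le3\sqrt m,
\]
with the argument of $\bar g$ clipped to $[0,1]$. Then $\dim V\le14m^{3/2}$. Let $\Pi$ be the orthogonal projection onto $V$, and consider the rank statistic $Q=\sum_{i\ne j}\Pi_{ij}Y_iY_j$.

Given all positions, the labels are independent with means $\theta_i=g(U_i)$. The off-diagonal part of $\Pi$ has operator norm at most one. So the conditional mean of $Q$ is $\|\Pi\theta\|^2-\sum_i\Pi_{ii}\theta_i^2$, and its conditional variance is at most $2\dim V+4\|\theta\|^2$. Under the null hypothesis the same holds with $\theta=0$. Under the alternative we use three facts.

First, $\|\theta\|^2$ has mean $\nu\eps^2$ and variance at most $\nu\eps^2$.

Second, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\max_b|Z_b|\le3\sqrt m$ with probability at least $0.99$. On this event the vector $v_i=\bar g(\hat u(r_i,Z))$ lies in $V$, so $\|\Pi\theta\|^2\ge\|\theta\|^2-\|\theta-v\|^2$. By Lemmas \ref{LemSketch} and \ref{LemShift}, $E\|\theta-v\|^2\le C\delta\nu\eps^2$.

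Third, the vectors of $V$ are constant on each gap of the ruler, so $\Pi_{ii}\le1/\#\{j:r_j=r_i\}$. Let $G$ be the length of the gap containing $U_i$. Then $P(G\le x\,|\,U_i)\le2Mx$, and hence
\[
E[\Pi_{ii}\,|\,U_i]\le E[\min\{1,(\nu G)^{-1}\}\,|\,U_i]\le E[(\nu G)^{-1/2}\,|\,U_i]\le3\sqrt{M/\nu}.
\]
Thus $E\sum_i\Pi_{ii}\theta_i^2\le3C_1^{-1/2}\nu\eps^2$.

For small $\delta$ and large $C_1$ we conclude that, with probability at least $0.9$, the conditional mean is at least $\nu\eps^2/2$ and the conditional variance is at most $28m^{3/2}+8\nu\eps^2$. Since $\nu\eps^2\ge C_1m^{3/4}/4$, Chebyshev's inequality shows that the test $\{Q>\nu\eps^2/4\}$ has both errors at most $1/4$.

\emph{(b)} Let $\nu=C_1(n\sqrt k+k^{4/5}n^{2/5})$, and take a Poisson number of observations with mean $\nu$. A sample of size $\lceil20\nu\rceil$ supplies them with probability at least $0.95$. Number the labels in increasing order of position. Put $b=\min\{k,\nu\}$, $\rho=1-b/\nu$ and, with $0^0=1$,
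\[
Q=\sum_{i<j}\rho^{j-i-1}Y_iY_j .
\]
Extend $g$ by zero. The Mecke formula gives
\[
\mu:=EQ=\nu^2\iint_{s<t}g(s)g(t)e^{-b(t-s)}\,ds\,dt=\frac{\nu^2b}{2\pi}\int\frac{|\hat g(\xi)|^2}{b^2+\xi^2}\,d\xi .
\]
The function $f(u)=\bar g(u)\sin^2(\pi ku)$, extended by zero, is Lipschitz. It has $\|f\|_2\le\eps$ and $\|f'\|_2\le\pi k\eps$. For small $\delta$,
\[
\langle g,f\rangle\ge\tfrac12\|\bar g\|_2^2-\eps\|g-\bar g\|_2\ge\eps^2/4 .
\]
By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\mu\ge\frac{\nu^2b\,\langle g,f\rangle^2}{b^2\|f\|_2^2+\|f'\|_2^2}\ge\frac{\kappa\nu^2b}{nk^2}.
\]

For the variance we use the Poincar\'e inequality for Poisson processes \cite{LP}. It bounds the variance of a functional by the expected squared change caused by adding one point, integrated against the intensity.

Let $L_x$ be the sum of the labels to the left of $x$, weighted by $1,\rho,\rho^2,\ldots$ starting from the nearest one. Define $L'_x$ in the same way on the right. Both are at most $(1-\rho)^{-1}$ in absolute value. Adding a point $(x,y)$ changes $Q$ by $y(L_x+L'_x)-(1-\rho)L_xL'_x$. Therefore
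\[
\Var Q\le C\nu\int_0^1E\bigl[L_x^2+(L'_x)^2\bigr]dx .
\]
Adding a point at $s<x$ changes $L_x$ by at most $2\rho^j$, where $j$ is the number of points in $(s,x)$. As $E\rho^{2j}\le e^{-b(x-s)}$, we get $\Var L_x\le4\nu/b$. Moreover $EL_x=\nu\int_{s<x}g(s)e^{-b(x-s)}ds$, so $\int_\R(EL_x)^2dx=\mu/b$. The same holds for $L'_x$.

With $\sigma=\nu/\sqrt b$, this yields $\Var Q\le C(\sigma^2+\sigma\mu)$. Under the null hypothesis, $EQ=0$ and $\Var Q\le C\sigma^2$. Finally,
\[
\frac\mu\sigma\ge\frac{\kappa\nu b^{3/2}}{nk^2}=\kappa\min\Bigl\{\frac\nu{n\sqrt k},\frac{\nu^{5/2}}{nk^2}\Bigr\}\ge\kappa C_1 .
\]
For large $C_1$ the test $\{Q>\mu/2\}$ has both errors at most $0.2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropGeneral}]
Since $h'(w)=1+q^{-1}\cos2\pi w$ and $q\ge2$, we have $\int c_1\,du=\int c_0(w,v)h'(w)\,dw=1$. Clearly $\int c_1\,dv=1$. Further,
\[
\|c_0-c_1\|_2^2=\eps^2\int_0^1\bigl(1-\cos(\sin2\pi w)\bigr)h'(w)\,dw\ge\kappa\eps^2 .
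\]
The map $(w,v)\mapsto(h(w),v)$ preserves ranks and sends the density $c_0h'$ to $c_1$. As $H^2(c_0h',c_0)=\int(\sqrt{h'}-1)^2\le q^{-2}$, the two laws of the ranks of $N$ observations are within total variation distance $\sqrt N/q$. A test with both errors at most $1/4$ needs this distance to be at least $1/2$.
\end{proof}

The remaining lower bounds need two lemmas. Let $S_i$ be a random walk with standard exponential steps, and let $\gamma_i$ be the density of $S_i$. The scaled uniform order statistics $(NU_{(i)})_{i\le N}$ have the law of $(S_i)_{i\le N}$ given $S_{N+1}=N$.

\begin{lemma}\label{LemHalf}
Let $N\ge2$ and $t\le\lceil N/2\rceil$. The law of $(NU_{(i)})_{i\le t}$ has density at most $2$ with respect to the law of $(S_i)_{i\le t}$.
\end{lemma}

\begin{proof}
The density is $\gamma_{N-t+1}(N-S_t)/\gamma_{N+1}(N)$. Stirling's formula gives $\sup\gamma_{j+1}\le(2\pi j)^{-1/2}$ and $\gamma_{N+1}(N)\ge(e\sqrt N)^{-1}$. Now use $N-t\ge N/3$.
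\end{proof}

The second lemma is in the spirit of \cite{McC}. Bounds on permanents are used for chi-square divergences of permutation mixtures in \cite{HN}.

\begin{lemma}\label{LemPer}
Let $A$ be an $N\times N$ matrix with mean entry $\bar a$ and $|a_{ij}-1|\le\eta$, where $\eta$ is below an absolute constant. Then $\per A/N!\le(1+C\eta)\,\bar a^N$.
\end{lemma}

\begin{proof}
By Sinkhorn's theorem \cite{Sin}, $a_{ij}=x_ib_{ij}y_j$, where $x_i,y_j>0$ and all row and column means of $(b_{ij})$ equal one. Put $\tau=(1+\eta)^2/(1-\eta)^2$. The ratio of $b_{ij}b_{i'j'}$ to $b_{ij'}b_{i'j}$ lies in $[1/\tau,\tau]$. Averaging both products over $i'$ and $j'$ gives $b_{ij}\in[1/\tau,\tau]$. So $\Delta_{ij}=b_{ij}-1$ has zero row and column sums, and $|\Delta_{ij}|\le C\eta$.

The inequality of arithmetic and geometric means with weights $b_{ij}/N^2$ gives $\prod x_i\prod y_j\le\bar a^N$. It remains to bound
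\[
\frac{\per(b_{ij})}{N!}=1+\sum_{t=1}^N\frac{(N-t)!}{t!\,N!}\sum_{\mathbf i,\mathbf j}\prod_{s=1}^t\Delta_{i_sj_s},
\]
where $\mathbf i$ and $\mathbf j$ run over injective $t$-tuples.

The indicator that $\mathbf i$ is injective equals $\sum_\sigma\operatorname{sgn}(\sigma)1\{\mathbf i\circ\sigma=\mathbf i\}$, summed over the permutations of $t$ letters. Insert this identity for both $\mathbf i$ and $\mathbf j$. A permutation with a fixed point contributes zero, because a full row or column of $\Delta$ is then summed. So the inner sum is at most $(C\eta)^tD_t^2$ in absolute value, where $D_t$ is the sum of $N^{\mathrm{cycles}(\sigma)}$ over the permutations without fixed points.

For $0<z\le1/2$ we have
\[
\sum_tD_tz^t/t!=\bigl(e^{-z}/(1-z)\bigr)^N\le e^{Nz^2}.
\]
Taking $z=\frac12\sqrt{t/N}$ gives $D_t\le t!\,(CN/t)^{t/2}$. Since $N!/(N-t)!\ge(N/e)^t$ and $t!\le t^t$, the $t$-th term of the expansion is at most $(C\eta)^t$. Summing over $t$ completes the proof.
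\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLowerInd}]
Let $2\le N\le\kappa q/\eps$. It suffices to show that the chi-square divergence $\chi^2$ of the law of the ranks from its null law is less than one, since the total variation distance is then less than $1/2$.

The likelihood ratio of the ranks is $E_0[\prod_ic(U_i,V_i)\,|\,\text{ranks}]$. Under the null hypothesis the order statistics are independent of the ranks. Hence $1+\chi^2=E\per A/N!$, where
\[
a_{ij}=c(U_{(i)},V_{(j)})\,c(U'_{(i)},V'_{(j)})
\]
and $U,U',V,V'$ are four independent uniform samples. Lemma \ref{LemPer} gives
\begin{equation}\label{EqChi}
1+\chi^2\le(1+C\eps)\,Ee^{G+G'+K}.
\end{equation}
Here $G=N^{-1}\sum_{i,j}g(U_i,V_j)$, $G'$ is its primed copy, and
\[
K=\frac1N\sum_{i,j}g(U_{(i)},V_{(j)})\,g(U'_{(i)},V'_{(j)}).
\]

We use the following inequality from \cite{Rio}: if $p\ge2$ and $E[\xi'|\xi]=0$, then $\|\xi+\xi'\|_p^2\le\|\xi\|_p^2+(p-1)\|\xi'\|_p^2$. If the partial sums of an array $D_{ab}$ form a martingale in each index, two iterated applications give
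\begin{equation}\label{EqRio}
\Bigl\|\sum_{a,b}D_{ab}\Bigr\|_p\le p\Bigl(\sum_{a,b}\|D_{ab}\|_\infty^2\Bigr)^{1/2}.
\end{equation}
As $g$ integrates to zero in each variable, this yields $\|G\|_p\le p\eps$.

Put $L=N/q$ and $\ell=\lceil L^2\rceil$. We claim that
\begin{equation}\label{EqK}
\|K\|_p\le Cp\,\eps^2\ell\qquad(p\ge2).
\end{equation}
If $\ell>N$, this follows from $|K|\le N\eps^2$. So let $\ell\le N$. Split the ranges of $i$ and $j$ into halves. The assumptions on $g$ are invariant under reflection of either variable. By Lemma \ref{LemHalf}, it is therefore enough to bound
\[
\Sigma=\sum_{i\le t}\sum_{j\le t'}F(S_i,S_i',\tilde S_j,\tilde S_j'),\qquad F(x,x',y,y')=g\Bigl(\frac xN,\frac yN\Bigr)g\Bigl(\frac{x'}N,\frac{y'}N\Bigr),
\]
for $t,t'\le N$ and four independent walks, with $g$ extended by zero.

Call a bounded function on $\R$ \emph{oscillating} if it is orthogonal to the affine functions on each interval $[aL,(a+1)L]$, $a\in\Z$. The function $F$ is oscillating in each variable. This property survives integration of the other variables against a finite signed measure.

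For $j\ge1$,
\[
\gamma_{j+2}''(x)=\gamma_j(x)\Bigl[\Bigl(1-\frac xj\Bigr)^2-\frac{x^2}{j^2(j+1)}\Bigr],\qquad\text{so that}\quad\|\gamma_{j+2}''\|_1\le\frac2j .
\]
Thus every translate of $\gamma_{j+2}$ is within $L^1$-distance $2L^2/j$ of its piecewise linear interpolant on the grid $L\Z$. For an oscillating $f$ and every $x$, it follows that $|Ef(x+S_j)|\le\rho_j\|f\|_\infty$, where $\rho_1=\rho_2=1$ and $\rho_{j+2}=\min\{1,2L^2/j\}$. Note that $\sum_j\rho_j^2\le C\ell$.

Let $\mathcal E_a$ denote integration over the steps of $(S,S')$ after time $a\ell$. Put $\Delta_0=\mathcal E_0$ and $\Delta_a=\mathcal E_a-\mathcal E_{a-1}$. Let $f(x,x')$ be oscillating in both variables. Then $\Delta_a\sum_{i\le t}f(S_i,S_i')$ consists of at most $\ell$ values of $f$ and at most two conditional expectations of future sums. Each of these expectations is bounded by $\|f\|_\infty\sum_j\rho_j^2$. Hence
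\[
\Bigl|\Delta_a\sum_{i\le t}f(S_i,S_i')\Bigr|\le C\ell\|f\|_\infty .
\]

Define $\tilde\Delta_b$ in the same way for $(\tilde S,\tilde S')$. Applying the last bound first in $(x,x')$ and then in $(y,y')$, we get $|\Delta_a\tilde\Delta_b\Sigma|\le C\ell^2\eps^2$. We have $\Sigma=\sum_{a,b}\Delta_a\tilde\Delta_b\Sigma$, and each index takes at most $3N/\ell$ values. So (\ref{EqRio}) gives $\|\Sigma\|_p\le CpN\ell\eps^2$, which proves (\ref{EqK}).

Altogether, $\|G+G'+K\|_p\le Cp\,(\eps+\eps^2N^2/q^2)\le Cp\,(\eps_0+\kappa^2)$ for all $p\ge2$. Expanding the exponential in (\ref{EqChi}) gives $\chi^2\le C(\eps_0+\kappa^2)<1$ for small $\eps_0$ and $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThLowerTwo}]
Put $n=\eps^{-2}$ and
\[
\Psi=\max\bigl\{\min\{q^{6/7}n^{4/7},n\sqrt q\},\ q^{4/5}n^{2/5}\bigr\}.
\]
If $\Psi\le n$, take $g=\sqrt2\,\eps\cos2\pi u$ and use $N_*\ge n_*\ge n/4$.

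Otherwise let $N=\lfloor\beta\Psi\rfloor$, where $\beta\le1/16$ is a small absolute constant and $\eps_0^2\le\beta/2$. Then $N\ge2$. We shall find $g$ such that no rank test on $N$ observations has both errors below a certain absolute constant. By majority voting, this implies $N_*\ge\kappa N$.

We have $n<\Psi\le q^{6/7}n^{4/7}$ and $\Psi\le\max\{n\sqrt q,q^{4/5}n^{2/5}\}$. These inequalities give
\begin{equation}\label{EqN}
N\le\beta q^2,\qquad\frac{N^{7/2}}{q^3}\le\beta^2n^2,\qquad\min\Bigl\{\frac{N^2}q,\frac{N^5}{q^4}\Bigr\}\le\beta^2n^2 .
\end{equation}
The minimum is its first term if $q\le N$ and its second term otherwise. The sequence of labels in increasing order of position is sufficient for the rank data. We write $\zeta(\lambda)=(1-\ii\lambda)^{-1}$ for the characteristic function of a step of the walk.

\medskip
\emph{Case $q\le N$.} Let $p=\lceil\sqrt N\rceil$ and $R=\lfloor q/(2p)\rfloor$. Then $1\le R\le\sqrt N$ and $R\asymp q/\sqrt N$. Put
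\[
g(u)=\eps\sqrt{2/R}\sum_{R<l\le2R}\cos(2\pi lpu).
\]
By (\ref{EqN}), $\|g\|_\infty^2=2R/n\le\sqrt q/n\le N/(n\sqrt q)\le\beta$. For two independent uniform samples,
\begin{equation}\label{EqChiTwo}
1+\chi^2=E\prod_i\bigl(1+g(U_{(i)})g(U'_{(i)})\bigr)\le E\exp\sum_ig(U_{(i)})g(U'_{(i)}).
\end{equation}

Put $\lambda=2\pi p/N\asymp N^{-1/2}$ and $\zeta_l=\zeta(l\lambda)$. We first show that, for finitely many complex numbers $b_l$, $l\in\Z$,
\begin{equation}\label{EqSieve}
\sum_{t=1}^N\Bigl|\sum_lb_l\zeta_l^t\Bigr|^2\le C\sum_l|b_l|^2\Bigl(\frac N{1+l^2}+\sqrt N\Bigr).
\end{equation}
The term $l=0$ can be split off. For nonzero reals $x$ and $y$,
\[
\sum_{t\ge1}\bigl(\zeta(x)\overline{\zeta(y)}\bigr)^t=\frac1{xy+\ii(y-x)}=\frac1{xy}\int_0^\infty e^{-s}e^{-\ii s/x+\ii s/y}\,ds .
\]
Consequently,
\[
\sum_{t\ge1}\Bigl|\sum_{l\ne0}b_l\zeta_l^t\Bigr|^2=\int_0^\infty e^{-s}\Bigl|\sum_{l\ne0}\frac{b_l}{l\lambda}e^{-\ii s/(l\lambda)}\Bigr|^2ds .
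\]
By \cite{MV}, the integral of $|\sum_la_le^{\ii x_ls}|^2$ over any interval of length one is at most $\sum_l|a_l|^2(1+3\pi/d_l)$, where $d_l$ is the distance from $x_l$ to the other frequencies. Here $1/d_l\le\lambda|l|(|l|+1)$, and (\ref{EqSieve}) follows.

Let $f(x)=g(x/N)$ and $J=\{l:R<|l|\le2R\}$. Put $\Gamma_{ij}(x)=Ef(x+S_i)f(x+S_j)$. For $t\ge0$,
\[
\Gamma_{i,i+t}(x)=\frac{\eps^2}{2R}\sum_{|h|\le4R}e^{\ii h\lambda x}\zeta_h^i\sum_{l\in J\cap(h-J)}\zeta_l^t .
\]
Apply (\ref{EqSieve}) first in $i$ and then in $t$, treating $t=0$ separately. With $R\le\sqrt N$ and (\ref{EqN}), this gives
\begin{align*}
\sum_{i,j\le N}\Gamma_{ij}(x)^2&\le\frac{C\eps^4}{R^2}\bigl(N+R\sqrt N\bigr)\Bigl(R^2+\frac NR+R\sqrt N\Bigr)\\
&\le\frac C{n^2}\Bigl(\frac{N^{7/2}}{q^3}+\frac{N^2}q\Bigr)\le C\beta^2 .
\end{align*}

For two independent walks, let $K_t=\sum_{i\le t}f(x+S_i)f(x'+S'_i)$. Then $EK_t^2=\sum_{i,j\le t}\Gamma_{ij}(x)\Gamma_{ij}(x')$. So there is $\eta=C\beta$ such that the steps of $K_t$ are bounded by $\eta$, and $EK_t^2\le\eta^2$ for all $x,x'$ and all $t\le N$.

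We pass to exponential moments by the usual John--Nirenberg argument. Let $\tau$ be the first time with $|K_t|\ge6\eta$. The strong Markov property and Chebyshev's inequality give
\[
\tfrac89P(\tau\le N)\le P(|K_N|\ge3\eta)\le\tfrac19 .
\]
Since $|K_\tau|\le7\eta$, iteration yields $P(\max_{t\le N}|K_t|\ge7j\eta)\le8^{-j}$ for $j\ge1$. For small $\eta$, therefore, $E(e^{2|K_t|}-1)\le C\eta$.

Split the sum in (\ref{EqChiTwo}) into halves $K'$ and $K''$, and use
\[
e^{K'+K''}-1\le\tfrac12(e^{2|K'|}-1)+\tfrac12(e^{2|K''|}-1).
\]
Lemma \ref{LemHalf} and the symmetry $g(1-u)=g(u)$ give $\chi^2\le C\beta$, which is less than one for small $\beta$.

\medskip
\emph{Case $q>N$.} Let $g(u)=a\cos2\pi qu$ with $a=\sqrt2\,\eps\le1/2$, and put $\lambda=2\pi q/N\ge2\pi$. Let $P_0$ and $P_1$ be the laws of the ordered labels under the two hypotheses. Let $\tilde P$ be the law of labels $Y_1,\ldots,Y_N$ that are conditionally independent, with means $a\cos\lambda S_i$, given the unconditioned walk.

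In the latter model, put
\[
x_i=E[e^{\ii\lambda S_i}|Y_{<i}],\qquad y_i=E[e^{2\ii\lambda S_i}|Y_{<i}],\qquad z_i=E[e^{\ii\lambda S_i}|Y_{\le i}].
\]
Then $|x_1|\le1/\lambda$ and $|y_i|\le1/(2\lambda)$. Bayes' formula gives
\[
z_i=\frac{x_i+aY_i(1+y_i)/2}{1+aY_i\re x_i},\qquad x_{i+1}=\zeta(\lambda)z_i .
\]
Thus $|z_i|\le2(|x_i|+a)$ and $|\im z_i|\le2(|x_i|+a/\lambda)$. By induction, $|x_i|\le3^{-i}+3a/\lambda$. It follows that
\[
|\re x_{i+1}|=\frac{|\re z_i-\lambda\im z_i|}{1+\lambda^2}\le C\Bigl(3^{-i}+\frac a{\lambda^2}\Bigr).
\]
The conditional mean of $Y_i$ given the earlier labels is $a\re x_i$. By the chain rule and (\ref{EqN}), the Kullback--Leibler divergence of $\tilde P$ from $P_0$ is at most
\[
\sum_iE(a\re x_i)^2\le C\bigl(a^2+Na^4\lambda^{-4}\bigr)\le C\beta .
\]

It remains to compare $P_1$ with $\tilde P$. Let $h=N/q<1$, and write the $j$-th step of the walk as $hG_j+V_j$, with $G_j$ an integer and $V_j\in[0,h)$. For an exponential variable these two parts are independent. The conditional law of the labels depends only on $V_1,\ldots,V_N$.

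Each $hG_j$ gives mass at most $1-e^{-2}$ to any interval of length one. The Kolmogorov--Rogozin inequality \cite{Rog} states that a sum of $N$ such independent variables gives mass at most $C/\sqrt N$ to any interval of length one. After convolution with the last exponential step, the conditional density of $S_{N+1}$ given $V_1,\ldots,V_N$ is therefore at most $C/\sqrt N$. Dividing by $\gamma_{N+1}(N)$ shows that $P_1\le C_0\tilde P$, with an absolute constant $C_0\ge1$.

By Pinsker's inequality, a test of size at most $1/(4C_0)$ has power at most $1/4+C\sqrt\beta$. This is less than $1/2$ for small $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
\emph{Part 1.} By majority voting there is a test $\phi$ based on $U_1,\ldots,U_{n'}$, with $n\le n'\le Cn$, that has both errors at most $0.01$.

In Example 1, apply $\phi$ to a batch restored from rulers of size $k^2$ with the constant sketch. By Proposition \ref{PropRestore} the errors grow by at most $C\sqrt\delta$, and the test uses $n'+dk^2$ observations.

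In Example 2, apply Theorem \ref{ThTest} with $n'$ in place of $n$ and $m=\lceil4k/\sqrt{n'}\rceil$.

In Example 3, use Proposition \ref{PropTwo}(a) if $k\le n^{6/5}$, and Proposition \ref{PropTwo}(b) otherwise.

\emph{Part 2.} Take the problem of Proposition \ref{PropGeneral}, of (\ref{EqBumps}) with a fixed $\psi$, or of Theorem \ref{ThLowerTwo}, according to $j$. In each case both densities satisfy
\[
1/2\le c\le3/2,\qquad\|c-1\|_2\le\eps,\qquad\|\nabla c\|_2\le C\eps q,
\]
and their $L^2$-distance is at least $\kappa\eps$. Together with $N_*\ge n_*$ and the results of Section \ref{SecLower}, this gives
\begin{equation}\label{EqExt}
\begin{gathered}
n_*\asymp\eps^{-2},\qquad N_*\ge\kappa\,\Phi_j(\eps^{-2},q),\\
I(c)\le C\eps^2q^2,\qquad\omega(c,t)\le C\eps\min\{1,qt\}.
\end{gathered}
\end{equation}
Choose $\eps=C_1/\sqrt n$ with $C_1$ large, and then $q=\lfloor\kappa_1k\rfloor$ with $\kappa_1=\kappa_1(d,\delta)$ small. For $n,k\ge n_0$ we have $\eps\le\eps_0$ and $q\ge2$, and the problem is of order $(n,k)$. Finally, $\Phi_j$ changes by a bounded factor when its arguments do.
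\end{proof}

\begin{proof}[Proof of Corollaries \ref{CorFisher} and \ref{CorBesov}]
Take $\delta=\delta_0$. By (\ref{EqFisher}), each problem in Corollary \ref{CorFisher} is of order $(n_*,\lceil C\sqrt{n_*I}\rceil)$. Part 1 of Theorem \ref{ThMain} gives the upper bounds, where for $j=3$ we use $\Phi_3(n,k)\le n+2k^{6/7}n^{4/7}$. For the lower bounds, use (\ref{EqExt}) with $q=\lfloor\kappa\sqrt I/\eps\rfloor$, taking $\eps$ so small that $2\le q\le\eps^{-12/5}$.

In Corollary \ref{CorBesov} the constants also depend on $s$ and $A$. Each problem is of order $(n,\lceil Cn^{1/(2s)}\rceil)$. Conversely, (\ref{EqExt}) with $\eps=C_1/\sqrt n$ and $q=\lfloor\kappa n^{1/(2s)}\rfloor$ gives $\omega(c,t)\le C\eps(qt)^s\le At^s$. So the supremum is of order $\Phi_j(n,n^{1/(2s)})$, which is of order $n^\gamma$.
\end{proof}

\end{document}
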